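# A SUM OF SQUARES PROOF OF WAHBA'S THEOREM ON FREDHOLM INTEGRAL EQUATIONS OF THE FIRST KIND

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1 The Problem and Its Earlier Proofs

Suppose that a function $z$ on $[0,1]$ is to be recovered from the $n$ numbers

$$u_i=\Lambda_i z=\int_0^1K(t_i,s)z(s)\,ds,\qquad i=1,\dots,n. \tag{1.1}$$

Write $u$ and $\Lambda z$ for the corresponding column vectors. The method of regularization selects the function that minimizes

$$M(z)=(u-\Lambda z)'V^{-1}(u-\Lambda z)+\alpha J(z),\qquad J(z)=\int_0^1(Lz)^2\,ds. \tag{1.2}$$

Here $\alpha>0$, $V$ is a symmetric positive definite matrix, and $L$ is a linear differential operator of order $m$.

The main theorem of Wahba's report [16, Theorem 4.1] makes four assertions under two rank conditions. It gives the minimizer in closed form. It identifies the limit as $\alpha\to0$ with the solution of (1.1) having least $J$. It bounds the pointwise error of this limit with an explicit constant $\sigma^2(s)$. Finally, it describes functions that are recovered exactly. The report deduces these assertions from Hilbert space lemmas that it states without proof.

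There are two standard routes to the closed form. The first reduces the problem to $m+n$ coefficients by a representer theorem, and then solves a linear system for them. See Kimeldorf and Wahba [10], Wahba [17, §1.3], and the later accounts [6], [7], [14]. A short version for interpolation is in [3, Theorem 2]. The second route starts from the answer $\hat z$ and checks that the cross term in $M(\hat z+h)$ vanishes. This is the classical argument for the minimum property of splines (see [1], [5], [12]), and it is the shortest earlier proof known to us.

On either route, the error bound takes a further argument, which goes back to Golomb and Weinberger [4]. One expresses $\hat z(s)$ as a weighted sum of the data, represents the error functional, and computes its norm, now called the power function ([9], [18, Chapter 11]). In [16] the weights come from a second, dual minimization problem. Unser [15, Theorem 5.2] has recently reduced the equivalence of the two problems to the symmetry of one matrix.

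### 1.2 Aim of this note and standing assumptions

We prove all four assertions, under the same rank conditions, by one change of variables that turns $M$ into a sum of squares. The minimizer is the point at which the variable squares vanish. Cauchy–Schwarz, applied to the same squares, produces $\sigma^2(s)$ in its final form. No representer theorem, dual problem or data weights are needed. Holding one variable fixed gives the companion result [16, Theorem 4.2] as well.

The operator $L$ is regular in the usual sense: its coefficients are continuous and the leading one does not vanish. Put

$$\mathcal H=\{z: z^{(m-1)}\text{ absolutely continuous},\ Lz\in L_2[0,1]\},$$

$$\mathcal H_1=\{z\in\mathcal H: z(0)=\dots=z^{(m-1)}(0)=0\},\qquad [f,g]=\int_0^1 Lf\,Lg\,ds .$$

Let $\phi=(\phi_1,\dots,\phi_m)$ be the basis of the null space of $L$ with $\phi_\nu^{(\mu-1)}(0)=\delta_{\mu\nu}$. Vectors of functions are rows and vectors of coefficients are columns, so that $\phi a=\sum a_\nu\phi_\nu$. Then

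$$\mathcal H=\operatorname{span}\phi\oplus\mathcal H_1,\qquad [\phi_\nu,f]=0\quad(f\in\mathcal H). \tag{1.3}$$

Let $G$ be the Green's function of $L$ for zero initial values, and define

$$R_1(s,s')=\int_0^1G(s,v)G(s',v)\,dv,\qquad \rho_s=R_1(s,\cdot),$$

$$\xi_i(s)=\int_0^1K(t_i,s')R_1(s,s')\,ds',\qquad \xi=(\xi_1,\dots,\xi_n).$$

The $m\times n$ matrix $X$ and the $n\times n$ matrix $\Sigma$ have entries $X_{\nu i}=\Lambda_i\phi_\nu$ and $\Sigma_{ij}=\Lambda_i\xi_j$. Thus

$$\Lambda(\phi a+\xi b)=X'a+\Sigma b. \tag{1.4}$$

We assume throughout:

**(A)** Each $K(t_i,\cdot)$ is integrable.

**(B)** $X$ has rank $m$ and $\Sigma$ has rank $n$.

Condition (B) is the rank hypothesis of [16]. Condition (A) follows from the hypothesis made there on $K$, as we check below.

Section 2 gives the change of variables and Section 3 the theorems. Section 4 credits the statistical antecedents and compares the argument with the earlier ones.

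### 1.3 A Preliminary Proposition

The following standard facts underlie the earlier proofs too.

**Proposition 1.1.** The functions $\rho_s$ and $\xi_i$ belong to $\mathcal H_1$, and

$$r(s)=[\rho_s,r],\qquad \Lambda_i r=[\xi_i,r]\qquad(r\in\mathcal H_1). \tag{1.5}$$

*Proof.* By variation of constants, $G$ is bounded and $g\mapsto\int G(\cdot,v)g(v)\,dv$ maps $L_2$ onto $\mathcal H_1$, with inverse $L$. This map takes $G(s,\cdot)$ to $\rho_s$. By Fubini's theorem, it takes the bounded function $F_i=\int K(t_i,s)G(s,\cdot)\,ds$ to $\xi_i$. Hence

$$r(s)=\int_0^1 G(s,v)(Lr)(v)\,dv=[\rho_s,r].$$

Integrating against $K(t_i,s)$ gives $\Lambda_ir=\int F_i\,Lr=[\xi_i,r]$. ∎

In particular $\Sigma_{ij}=[\xi_i,\xi_j]$, so $\Sigma$ is positive definite by (B).

*Remark 1.* The hypothesis in [16] is that $k(s)R(s,s')k(s')$ is Riemann integrable, where $k=K(t_i,\cdot)$ and $R(s,s')=\sum_\nu\phi_\nu(s)\phi_\nu(s')+R_1(s,s')$. The kernel $R$ is continuous, and it is positive on the diagonal because the Wronskian of $\phi$ has no zero. So $[0,1]$ is covered by finitely many intervals $I$ for which $k(s)k(s')$ is integrable on $I\times I$. By Fubini's theorem, either $k=0$ almost everywhere on $I$, or some section with $k(s')\ne0$ is integrable on $I$. This gives (A).

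*Remark 2.* The proofs below use only (1.3)–(1.5) and (B). They therefore apply to any continuous functionals $\Lambda_i=\langle\eta_i,\cdot\rangle$ satisfying (B) on any reproducing kernel Hilbert space $\mathcal H_0\oplus\mathcal H_1$ with $\dim\mathcal H_0=m$. If $P_1$ is the orthogonal projection onto $\mathcal H_1$ and $R$ is the kernel, take $[f,g]=\langle P_1f,P_1g\rangle$, $J(f)=[f,f]$, $\xi_i=P_1\eta_i$ and $\rho_s=P_1R(s,\cdot)$.

## 2. A Sum of Squares Lemma

Fix $u\in\mathbb R^n$ and $\alpha\ge0$. By (B), the matrices

$$\Gamma=\Sigma+\alpha V,\qquad C=X\Gamma^{-1}X'$$

are positive definite. Define

$$c=C^{-1}X\Gamma^{-1}u,\qquad d=\Gamma^{-1}(u-X'c),\qquad \hat z_\alpha=\phi c+\xi d. \tag{2.1}$$

Note that $Xd=X\Gamma^{-1}u-Cc=0$.

The usual decomposition of a function $z$ chooses the coefficients of $\xi$ to make the remainder orthogonal to the $\xi_i$. We instead prescribe these coefficients, by the rule that gives $d$ from $c$.

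**Lemma 2.1.** The formulas

$$z=\phi a+\xi b+r,\qquad b=\Gamma^{-1}(u-X'a) \tag{2.2}$$

define a bijection $(a,r)\mapsto z$ from $\mathbb R^m\times\mathcal H_1$ onto $\mathcal H$, which takes $(c,0)$ to $\hat z_\alpha$. With $e=a-c$,

$$M(z)=\alpha\{d'\Gamma d+e'Ce+J(r)\}+(\Lambda r)'V^{-1}(\Lambda r). \tag{2.3}$$

If $\alpha=0$, then $\Lambda z=u$ is equivalent to $\Lambda r=0$, and for such $z$

$$J(z)=d'\Gamma d+e'Ce+J(r). \tag{2.4}$$

*Proof.* By (1.3), $z$ determines $a$. Then $a$ determines $b$, and $r$ is what remains. This gives the bijection.

From (1.3)–(1.5) and $u=X'a+\Gamma b$,

$$J(z)=b'\Sigma b+2b'\Lambda r+J(r),\qquad u-\Lambda z=\alpha Vb-\Lambda r. \tag{2.5}$$

Substitute these into (1.2). The cross terms $\pm2\alpha b'\Lambda r$ cancel, leaving

$$M(z)=\alpha\{b'\Gamma b+J(r)\}+(\Lambda r)'V^{-1}(\Lambda r).$$

Since $b=d-\Gamma^{-1}X'e$ and $Xd=0$, we have $b'\Gamma b=d'\Gamma d+e'Ce$. This proves (2.3). For $\alpha=0$, the remaining assertions are now read from (2.5). ∎

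## 3. The Theorems

**Theorem 3.1** (Wahba [16, Theorem 4.1]). Assume (A) and (B). Let $u\in\mathbb R^n$, let $V$ be symmetric positive definite, and write $\Gamma=\Sigma+\alpha V$.

(i) For $\alpha>0$, the functional $M$ has exactly one minimizer in $\mathcal H$, namely

$$\hat z_\alpha=\phi(X\Gamma^{-1}X')^{-1}X\Gamma^{-1}u+\xi\big(\Gamma^{-1}-\Gamma^{-1}X'(X\Gamma^{-1}X')^{-1}X\Gamma^{-1}\big)u. \tag{3.1}$$

(ii) As $\alpha\to0$, $\hat z_\alpha$ converges, in any norm on $\mathcal H$, to the function $\hat z_0$ given by (3.1) with $\Gamma=\Sigma$. This function is the unique minimizer of $J$ subject to $\Lambda z=u$.

(iii) If $z\in\mathcal H$ and $\Lambda z=u$, then for every $s$

$$|z(s)-\hat z_0(s)|^2\le\sigma^2(s)\{J(z)-J(\hat z_0)\}\le\sigma^2(s)J(z), \tag{3.2}$$

where, with $\psi=\phi-\xi\Sigma^{-1}X'$,

$$\sigma^2(s)=R_1(s,s)-\xi(s)\Sigma^{-1}\xi(s)'+\psi(s)(X\Sigma^{-1}X')^{-1}\psi(s)'. \tag{3.3}$$

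(iv) If $z=\phi a+\xi b$ with $Xb=0$, and $u=\Lambda z$, then $\hat z_0=z$.

The middle term of (3.2) is the hypercircle refinement of [4]. Theorem 4.1 of [16] asserts the outer inequality.

*Proof.* Formula (3.1) is (2.1) written out.

(i) In (2.3), the term $d'\Gamma d$ is constant. The other three terms are nonnegative, and they vanish together exactly when $e=0$ and $r=0$. (By (1.5), $J(r)=0$ forces $r=0$.)

(ii) The same reading of (2.4) gives the minimum property, its uniqueness, and $J(\hat z_0)=d'\Sigma d$. The limit holds because $c$ and $d$ are continuous in $\alpha\ge0$, while $\phi$ and $\xi$ are fixed.

(iii) Take $\alpha=0$ and put $q_s=\rho_s-\xi\Sigma^{-1}\xi(s)'\in\mathcal H_1$. By (1.5), $r(s)=[q_s,r]$ whenever $r\in\mathcal H_1$ and $\Lambda r=0$. Since $\Lambda\rho_s=\xi(s)'$, the function $q_s$ is itself such an $r$. Therefore

$$J(q_s)=q_s(s)=R_1(s,s)-\xi(s)\Sigma^{-1}\xi(s)'. \tag{3.4}$$

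Now let $\Lambda z=u$. Subtracting (2.1) from (2.2) gives

$$z(s)-\hat z_0(s)=\psi(s)e+[q_s,r].$$

The right side is the inner product of $(C^{-1}\psi(s)',q_s)$ and $(e,r)$ in the space $\mathbb R^m\times\mathcal H_1$ with squared norm $e'Ce+J(r)$. By Cauchy–Schwarz,

$$|z(s)-\hat z_0(s)|^2\le\{\psi(s)C^{-1}\psi(s)'+J(q_s)\}\,\{e'Ce+J(r)\}.$$

The first factor is $\sigma^2(s)$ by (3.4). The second is $J(z)-J(\hat z_0)$ by (2.4).

(iv) Here $u=X'a+\Sigma b$. So (2.1), with $\alpha=0$, gives $c=a+C^{-1}Xb=a$, and then $d=b$. ∎

The first inequality in (3.2) is sharp. It is an equality whenever $(e,r)$ is a multiple of $(C^{-1}\psi(s)',q_s)$, and these pairs give solutions of (1.1) because $\Lambda q_s=0$.

Prescribing the initial values of $z$ amounts to fixing the coordinate $a$, so the same lemma covers that problem.

**Theorem 3.2** (Wahba [16, Theorem 4.2]). Keep the hypotheses of Theorem 3.1. For $\theta\in\mathbb R^m$, let $\mathcal H^\theta=\phi\theta+\mathcal H_1$ be the set of functions with initial values $\theta$, and put

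$$\hat z_\alpha^{\,\theta}=\phi\theta+\xi(\Sigma+\alpha V)^{-1}(u-X'\theta).$$

(i) For $\alpha>0$, $\hat z_\alpha^{\,\theta}$ is the unique minimizer of $M$ on $\mathcal H^\theta$.

(ii) As $\alpha\to0$ it converges to $\hat z_0^{\,\theta}$, the unique minimizer of $J$ on $\mathcal H^\theta$ subject to $\Lambda z=u$.

(iii) If $z\in\mathcal H^\theta$ and $\Lambda z=u$, then

$$|z(s)-\hat z_0^{\,\theta}(s)|^2\le\{R_1(s,s)-\xi(s)\Sigma^{-1}\xi(s)'\}\,J(z).$$

*Proof.* On $\mathcal H^\theta$ we have $a=\theta$, so $e$ is constant and $z=\hat z_\alpha^{\,\theta}+r$. Both (2.3) and (2.4) are then least exactly at $r=0$. The limit follows by continuity of the coefficients. In (iii) the error is $[q_s,r]$, whose square is at most $J(q_s)J(r)\le J(q_s)J(z)$ by (2.4). Now apply (3.4). ∎

## 4. Relation to Statistical Estimation and to the Earlier Proofs

The ingredients have well known statistical counterparts. The vector $c$ is the generalized least squares estimate for the covariance matrix $\Gamma$. That eliminating the random effects from a mixed model leaves this least squares problem was shown by Henderson, Kempthorne, Searle and von Krosigk [8]. The splitting $\sigma^2(s)=J(q_s)+\psi(s)C^{-1}\psi(s)'$ corresponds to Matheron's additivity theorem, which writes the universal kriging variance as the simple kriging variance plus a drift correction ([11]; see also [2, §3.4] and [13, §2.7]). For $\alpha=0$ and $\Lambda z=u$, (2.2) coincides with the usual orthogonal decomposition.

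None of these facts is claimed as new. The contribution of this note is to use (2.2) as coordinates on the whole function space, so that one computation proves both theorems.

For comparison, the shortest complete proof that we can assemble from the arguments cited in Section 1.1 has the following steps.

1. Check that the cross term in $M(\hat z_\alpha+h)$ vanishes, and likewise in $J(\hat z_0+h)$ when $\Lambda h=0$.
2. For uniqueness, show that $J(h)=0$ and $\Lambda h=0$ imply $h=0$.
3. Extract from (3.1) the weights $w(s)$ with $\hat z_0(s)=w(s)u$. Verify that $w(s)X'=\phi(s)$, and deduce that $\rho_s-\xi w(s)'$ represents the error at $s$.
4. Expand its squared norm as $R_1(s,s)-2w(s)\xi(s)'+w(s)\Sigma w(s)'$, insert the weights, and rearrange the matrix products into (3.3).
5. For Theorem 3.2, shift the data and apply the case $m=0$ in $\mathcal H_1$.

Lemma 2.1 takes the place of steps 1 and 2, and is of about the same length. For assertion (i) alone, therefore, we claim no saving over direct verification. The saving is in the theorem as a whole. Step 1 leaves $J(h)$ undivided, whereas (2.4) has already split it as $e'Ce+J(r)$, and these two terms correspond to the two parts of $\sigma^2(s)$. Steps 3 and 4 then reduce to the evaluation (3.4), and step 5 reduces to holding $a$ fixed.
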